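# Doubly Exponential Accuracy from Polynomially Many Linear Programs for Smooth Monotone Variational Inequalities with an Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an algorithm for smooth monotone variational inequalities with $N$ variables and $P$ convex constraints that comes within distance $\epsilon$ of a solution in $O(P^2\log\log(1/\epsilon))$ iterations, counted from the starting point. Each iteration solves $O(P+N^2\log K)$ linear programs of size $O(N+P)$. We assume that a Karush-Kuhn-Tucker point exists within known bounds and that an exact penalty form of the problem has a Lipschitz error bound in the primal variables, as it does when the mapping is strongly monotone. The known constant $K$ bounds the dimensions, the error bound modulus, and the norms and Lipschitz constants of the Jacobian of the mapping and the Hessians of the constraints. Strict complementarity, rank conditions, and uniqueness are not assumed. Given a strongly polynomial linear programming solver, the number of arithmetic operations and function evaluations is $\mathrm{poly}(N,P,\log K)\log\log(1/\epsilon)$, which is optimal in its dependence on $\epsilon$.

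## 1 Introduction

Let $\Phi:\mathbb R^N\to\mathbb R^N$ be monotone, and let $g:\mathbb R^N\to\mathbb R^P$, $P\ge1$, have convex components. Our problem is to find a point $z$ of the set $\mathcal C=\{z\mid g(z)\le0\}$ such that

$$(z'-z)^T\Phi(z)\ge0\qquad\text{for all } z'\in\mathcal C. \tag{1}$$

Convex programming is the case in which $\Phi$ is a gradient. With $f(z,\lambda)=\Phi(z)+Dg(z)^T\lambda$, the Karush-Kuhn-Tucker (KKT) conditions are

$$f(z,\lambda)=0,\qquad y=-g(z)\ge0,\qquad \lambda\ge0,\qquad \lambda^Ty=0. \tag{2}$$

Ralph and Wright [13] showed that an interior-point method can converge superlinearly on (2) even when the multiplier is not unique. Their motivation was that large problems are usually degenerate or nearly so. Their theorem, however, is asymptotic. Its constants depend on the smallest positive multiplier, the smallest positive slack, and the smallest nonzero singular values of submatrices of $Dg$. It therefore gives no useful bound on the work needed for a large, nearly degenerate problem.

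We prove a bound in which these quantities do not appear. Let the problem be scaled so that some KKT point has $\|z\|\le1$ and all $\lambda_i<1$. Suppose that a known number $K\ge\max(N,P,10)$ bounds the norms and Lipschitz constants of $D\Phi$ and the $D^2g_i$, together with the modulus of a primal error bound (Assumptions 1–3 below). Our algorithm then finds a point within $\epsilon$ of a solution by solving

$$O\big(P^2\,(P+N^2\log K)\,\log\log(1/\epsilon)\big) \tag{3}$$

linear programs with $O(N+P)$ variables and constraints. The implied constant is absolute.

The error bound holds whenever $\Phi$ is strongly monotone. In particular, (3) covers every smooth convex program with a strongly convex objective and a Slater point. In this case $K$ depends only on the dimensions, smoothness, strong convexity, and the bounds used for scaling. The gradients of the constraints may be arbitrarily close to dependent, and the positive slacks and multipliers may be arbitrarily small.

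Several of the assumptions of [13] have since been removed from the local theory. Ralph and Wright [14] dispensed with their constant rank condition, and Tseng [20] allowed nonisolated solutions. Stabilized Newton methods [23, 7] and the LP-Newton method [6] now cover problems without strict complementarity. Lee and Wright [10] treat generalized equations under Hölderian error bounds. When applied to (2), these results give fast convergence in a neighborhood that depends on primal-dual conditioning, which cannot be bounded in terms of $K$. Two nearly parallel linear constraints already show this. One can instead keep nonlinear constraints in the subproblems, as Anitescu [2] does, but each subproblem is then another nonlinearly constrained problem that must be solved to high accuracy.

The general polynomial bounds in the literature grow at least linearly with $\log(1/\epsilon)$. This applies to the ellipsoid method [11], to polyhedral approximation of quadratic constraints [3], and to the recent algorithm for convex polynomial programming [18]. Renegar [15] obtains $\log\log(1/\epsilon)$ for polynomial data, with a factor exponential in the dimension. Exact algorithms with operation counts independent of the costs are known for separable quadratic objectives under linear constraints [22, 4]. We know of no published bound like (3) for general smooth constraints.

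A strongly polynomial algorithm for linear programming has recently been announced [19]. Any such algorithm turns (3) into a bound of $\mathrm{poly}(N,P,\log K)\log\log(1/\epsilon)$ on the arithmetic work. Our proof of (3) does not use [19].

From [13] we take the alternation of fast and safe steps and the idea behind their Lemma 4, which bounds multipliers and slacks in terms of each other. Our fast step also uses indicators in the manner of Tapia [5], linear programs over approximate multiplier sets as in Wright [24], and stabilization of the multipliers [23]. The coordinatewise maxima that we track resemble the max central path of Allamigeon et al. [1], and we count irreversible events in the spirit of Vavasis and Ye [21]. Two arguments replace the nondegeneracy assumptions.

- *In place of strict complementarity*, we guess that whichever of $\lambda_i$ and $y_i$ has recently decreased faster is negligible. The guess is justified whenever the same guess is made again later, so only the last occurrence of each guess can cause trouble.
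- *In place of constant rank*, we measure the volume of a slightly thickened set of approximate multipliers. Unless this volume drops sharply, the current multiplier estimate lies close to an affine combination of much better ones. That combination may have negative components, but it is good enough for a Newton step.

Section 2 specifies the algorithm. Section 3 proves global convergence and states the main theorem, and Section 4 gives conditions under which the assumptions hold. The main theorem is proved in Section 5. Section 6 shows that the dependence on $\epsilon$ is optimal, that the difficulty of linear programming cannot be avoided, and that the error bound cannot be dropped.

### Notation and Terminology

Unmarked norms are Euclidean, logarithms have base 2, and $e$ is the vector of ones. We write $t_+=\max(t,0)$ and $\mathcal D=\{z\mid\|z\|\le10\}$.

An *operation* is an exact addition, subtraction, multiplication, division, or comparison. We make no claim about bit complexity or practical performance.

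The letter $C$ denotes a number that is at least 1 and at most a fixed power of $K$. Its value may change between occurrences. The algorithm has one parameter,

$$\bar\rho=K^{-c_0},$$

where $c_0$ is an absolute positive integer. The letter $C$ occurs finitely many times, with exponents that do not depend on $c_0$. We fix $c_0$ so large that $C\bar\rho\le1$ at every occurrence.

## 2 The Algorithm

The algorithm keeps a point $z^k$, a bound $\delta_k$ on its distance to the solution set, and an integer *level* $j_k$. At level $j$, a fast step tries to reduce $\delta_k$ by the factor $\rho=\bar\rho^{\,2^j}$. If it fails, a safe step reduces $\delta_k$ by the factor $\bar\rho$.

> $z^0\leftarrow0$; $\ \delta_0\leftarrow1$; $\ j_0\leftarrow0$;
>
> **for** $k=0,1,2,\dots$
>
> 1. Set $\rho\leftarrow\bar\rho^{\,2^{j_k}}$.
> 2. If $\delta_k\le\rho^{14}$ and **fast**$(z^k,\delta_k,\rho)$ returns a point, take it as $z^{k+1}$ and set $\delta_{k+1}\leftarrow\rho\delta_k$. Set $j_{k+1}\leftarrow j_k+1$ if $\delta_{k+1}\le\rho^{28}$, and $j_{k+1}\leftarrow j_k$ otherwise.
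> 3. If no fast step was taken, set $z^{k+1}\leftarrow$ **safe**$(z^k,\delta_k)$, $\ \delta_{k+1}\leftarrow\bar\rho\delta_k$, and $j_{k+1}\leftarrow\max(j_k-1,0)$.
>
> **end for.**

The first 14 steps are safe steps. After that, the updates preserve the inequality $\delta_k\le\rho^{14}$, so **fast** is always called.

To describe the fast step, we introduce the linearized slack and the linearized gap,

$$y_z(d)=-g(z)-Dg(z)d,\qquad \psi_z(d,\lambda)=\Phi(z)^Td-g(z)^T\lambda. \tag{4}$$

The gap is linear in $(d,\lambda)$ and satisfies

$$\psi_z(d,\lambda)=\lambda^Ty_z(d)+f(z,\lambda)^Td. \tag{5}$$

For $\sigma>0$, let $\mathcal P(z,\sigma)$ be the polytope of pairs $(d,\lambda)$ such that

$$\begin{gathered}\|d\|_\infty\le3\sigma,\qquad 0\le\lambda\le e,\qquad y_z(d)\ge0,\\ \|f(z,\lambda)\|_\infty\le4K\sigma,\qquad \psi_z(d,\lambda)\le20K\sigma^2.\end{gathered} \tag{6}$$

Let $b_i(\sigma)$ be the maximum of $\lambda_i$ over $\mathcal P(z,\sigma)$. Lemma 3 shows that these maxima exist and are positive whenever the algorithm needs them.

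**fast**$(z,\delta,\rho)$:

1. For each $i$, compute $b_i=b_i(\delta)$ and $b_i(\rho^{-14}\delta)$. Let $\hat\lambda$ be the average of the $\lambda$ components of the $P$ maximizers found in $\mathcal P(z,\delta)$. Set $H=D_zf(z,\hat\lambda)$.

2. Partition the indices into
$$\mathcal N=\{i\mid b_i\le\rho^{14}\,b_i(\rho^{-14}\delta)\},\qquad \mathcal B=\{1,\dots,P\}\setminus\mathcal N, \tag{7}$$
and set
$$u_i=\rho^{11}b_i\quad(i\in\mathcal N),\qquad u_i=\rho^{-2}b_i\quad(i\in\mathcal B). \tag{8}$$

3. *Predictor.* Find any $(d,\lambda)$ such that
$$\begin{gathered}\|d\|_\infty\le3\delta,\qquad\|\lambda-\hat\lambda\|_\infty\le\rho^{10},\qquad\|f(z,\lambda)+Hd\|_\infty\le\rho^{10}\delta,\\ |\lambda_i|\le u_i,\qquad |[y_z(d)]_i|\le\rho^{10}\delta^2/u_i+5K\delta^2,\qquad i=1,\dots,P.\end{gathered} \tag{9}$$
If there is none, report failure. Otherwise set $z'=z+d$.

4. *Corrector.* Find any $(s,\lambda)$ such that
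$$\begin{gathered}\|s\|_\infty\le6\delta,\qquad0\le\lambda\le b,\qquad y_{z'}(s)\ge0,\qquad\psi_{z'}(s,\lambda)\le\rho^4\delta^2,\\ \|f(z',\lambda)+Hs\|_\infty\le\rho^4\delta,\qquad\|(H+H^T)s\|_\infty\le\rho^4\delta.\end{gathered} \tag{10}$$
If there is none, report failure. Otherwise **return** $z'+s$.

The predictor has no sign constraints. Its job is to locate a solution in the directions in which the problem has curvature. The remaining problem is essentially linear, and the corrector solves it with the signs restored.

The safe step approximates a proximal point [16] by the central-cut ellipsoid method.

**safe**$(z,\delta)$: Set $\tau=\bar\rho/(2K)$ and $\beta=\tau^2\bar\rho\delta/(16K^4)$. Start from the ball of radius $2\delta$ about $z$, and treat each center $w$ as follows.

1. If $\|w-z\|>2\delta$, set $v=w-z$ and go to step 3.

2. Find a saddle point $(d,\lambda)$ of
$$\min_{\|d\|_\infty\le\beta}\ \max_{0\le\lambda\le e}\ \big(\Phi(w)+\tau(w-z)\big)^Td+\lambda^T\big(g(w)+Dg(w)d\big), \tag{11}$$
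and set $v=f(w,\lambda)+\tau(w-z)$. If $\|v\|_1\le4K^4\beta/\tau$, **return** $w$.

3. Cut the ellipsoid with the half-space $\{x\mid v^T(x-w)\le0\}$.

Problem (11) is a primal-dual pair of linear programs. The square roots in the ellipsoid updates can be avoided by the usual rounding [8], applied in the coordinates $(x-z)/\delta$.

## 3 Convergence

We first show that $\delta_k$ really bounds the error. We then state how fast it decreases.

### 3.1 Global Convergence

Throughout, $K\ge\max(N,P,10)$ is known to the algorithm.

**Assumption 1** *The mapping $\Phi$ is monotone and $C^1$, and each $g_i$ is convex and $C^2$, on $\mathbb R^N$. For all $z,z'\in\mathcal D$,*

$$\|D\Phi(z)\|+\sum_i\|D^2g_i(z)\|\le K,$$
$$\|D\Phi(z)-D\Phi(z')\|+\sum_i\|D^2g_i(z)-D^2g_i(z')\|\le K\|z-z'\|.$$

No bound is placed on $\Phi$, $g$, or $Dg$ themselves.

**Assumption 2** *The system (2) has a solution $(z^\circ,\lambda^\circ)$ with $\|z^\circ\|\le1$ and $\lambda^\circ<e$.*

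The error bound is stated for the exact penalty $h(z)=\sum_ig_i(z)_+$. Let $M(z)$ be the set of maximizers of $\lambda^Tg(z)$ over $0\le\lambda\le e$, and define

$$T(z)=\Phi(z)+\partial h(z)=\{f(z,\lambda)\mid\lambda\in M(z)\},\qquad \mathcal Z=T^{-1}(0). \tag{12}$$

The operator $T$ is maximal monotone, so $\mathcal Z$ is closed and convex. It contains $z^\circ$.

**Assumption 3** *For all $z\in\mathcal D$ and $v\in T(z)$, we have $\operatorname{dist}(z,\mathcal Z)\le K\|v\|$.*

These are the *standing assumptions*, and they are in force in this section and in Section 5.

**Lemma 1**

(i) *If $0\le\lambda\le e$ and $\lambda'\in M(z')$, then*
$$\big(f(z,\lambda)-f(z',\lambda')\big)^T(z-z')\ge g(z)^T(\lambda-\lambda'). \tag{13}$$

(ii) *Each $z^*\in\mathcal Z$ satisfies (2) with some $\lambda^*\le e$, and hence solves (1).*

(iii) *For any $x$ and $\tau>0$, there are $p$ and $\lambda^p\in M(p)$ with $f(p,\lambda^p)=\tau(x-p)$. For each $z^*\in\mathcal Z$, with $y^*=-g(z^*)$, they satisfy*
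$$\|x-p\|^2+\|p-z^*\|^2\le\|x-z^*\|^2,\qquad(\lambda^p)^Ty^*\le\tau\|x-z^*\|^2. \tag{14}$$

*Proof.* By monotonicity of $\Phi$ and convexity of the $g_i$, the left side of (13) is at least $(g(z)-g(z'))^T(\lambda-\lambda')$. Since $\lambda'\in M(z')$, we have $g(z')^T(\lambda-\lambda')\le0$, and (i) follows.

For (ii), take $\lambda^*\in M(z^*)$ with $f(z^*,\lambda^*)=0$. Applying (13) with $(z',\lambda')=(z^\circ,\lambda^\circ)$ gives $g(z^*)^T(\lambda^*-\lambda^\circ)\le0$. Every term of this sum is nonnegative, and the $i$th is positive if $g_i(z^*)>0$. Thus $g(z^*)\le0$ and $(\lambda^*)^Tg(z^*)=h(z^*)=0$.

In (iii), $p$ exists because $T$ is maximal monotone [16]. Inequality (13) for $(z^*,\lambda^*)$ and $(p,\lambda^p)$ reads $\tau(x-p)^T(p-z^*)\ge(\lambda^p)^Ty^*\ge0$, which implies (14). ∎

We call a pair $(z,\delta)$ *valid* if $\|z\|\le3$ and $\operatorname{dist}(z,\mathcal Z)\le\delta\le1$.

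**Lemma 2** *If $(z,\delta)$ is valid, then **safe** stops after $O(N^2\log K)$ cuts. Its output $w$ satisfies $\|w-z\|\le2\delta$ and $\operatorname{dist}(w,\mathcal Z)\le\bar\rho\delta$.*

*Proof.* Take $(p,\lambda^p)$ from Lemma 1(iii) with $x=z$. Then $\|p-z\|\le\delta$, and Assumption 3 gives $\operatorname{dist}(p,\mathcal Z)\le K\tau\delta=\bar\rho\delta/2$.

Consider a center $w$ at which (11) is solved, and write $r=\|w-p\|$. The vector $v^p=f(w,\lambda^p)+\tau(w-z)$ would vanish at $w=p$, so $\|v^p\|\le2Kr$. The saddle point conditions give

$$v^Td=-\beta\|v\|_1,\qquad g(w)^T(\lambda-\lambda^p)\ge-d^TDg(w)^T(\lambda-\lambda^p)=-d^T(v-v^p).$$

Since $f(w,\lambda)-f(p,\lambda^p)=v-\tau(w-p)$ and $\|d\|\le K\beta$, inequality (13) yields

$$v^T(w-p)\ge\tau r^2-2K^2\beta r+\beta\|v\|_1. \tag{15}$$

If the stopping test holds, then $\tau r\le\|v\|_1+2K^2\beta\le8K^4\beta/\tau$. Hence $r\le\bar\rho\delta/2$, and $w$ has the required accuracy.

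If the test does not hold, we use $\tau r^2-2K^2\beta r\ge-K^4\beta^2/\tau$ in (15) to obtain $v^T(w-p)\ge\frac34\beta\|v\|_1$. The cut therefore retains the ball of radius $\beta/2$ about $p$. The cuts from step 1 retain this ball as well. Each cut multiplies the volume by at most $\exp(-\Omega(1/N))$, so the number of cuts is $O(N^2\log(\delta/\beta))=O(N^2\log K)$. ∎

We next relate the polytopes (6) to sets that do not depend on the iterate. Fix $z^*\in\mathcal Z$, with multiplier $\lambda^*\le e$ and slack $y^*=-g(z^*)$, and define

$$\Lambda(\sigma)=\{\lambda\mid0\le\lambda\le e,\ \ \|f(z^*,\lambda)\|\le\sigma,\ \ \lambda^Ty^*\le\sigma^2\}. \tag{16}$$

For $\sigma>0$, set

$$m_i(\sigma)=\max\{\lambda_i\mid\lambda\in\Lambda(\sigma)\},\qquad n_i(\sigma)=\sigma^2/m_i(\sigma).$$

These numbers play the roles of $\lambda_i$ and $y_i$ on a central path with parameter $\sigma^2$.

**Lemma 3**

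(i) *The functions $m_i$ and $n_i$ are positive and nondecreasing, with $\lambda_i^*\le m_i(\sigma)$ and $y_i^*\le n_i(\sigma)$. In particular, $m_i(t\sigma)\le t^2m_i(\sigma)$ for $t\ge1$.*

(ii) *Suppose that $z,z^*\in\mathcal D$ and $\|z-z^*\|\le3\sigma$. Then the projection of $\mathcal P(z,\sigma)$ onto the $\lambda$ variables contains $\Lambda(\sigma)$ and is contained in $\Lambda(C\sigma)$. Consequently,*
$$m_i(\sigma)\le b_i(\sigma)\le Cm_i(\sigma). \tag{17}$$

*Proof.* The sets $\Lambda(\sigma)$ increase with $\sigma$, and each contains all points of $[0,1]^P$ sufficiently near $\lambda^*$. This proves the claims about $m_i$. If $\lambda\in\Lambda(\sigma)$ and $0<\theta\le1$, then $(1-\theta^2)\lambda^*+\theta^2\lambda\in\Lambda(\theta\sigma)$. Hence $m_i(\theta\sigma)\ge\theta^2m_i(\sigma)$, so $n_i$ is nondecreasing. Finally, $m_i(\sigma)y_i^*\le\sigma^2$ by (16).

For (ii), put $d^*=z^*-z$. Convexity and Assumption 1 give

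$$y_z(d^*)=y^*+R,\qquad R\ge0,\qquad e^TR\le5K\sigma^2. \tag{18}$$

If $\lambda\in\Lambda(\sigma)$, then $\|f(z,\lambda)\|\le4K\sigma$, and (5) gives $\psi_z(d^*,\lambda)\le(1+5K+12K)\sigma^2$. Thus $(d^*,\lambda)\in\mathcal P(z,\sigma)$.

Conversely, let $(d,\lambda)\in\mathcal P(z,\sigma)$. Then $\|f(z^*,\lambda)\|\le C\sigma$. From (5) we have $\psi_z(d,\lambda^*)\ge f(z,\lambda^*)^Td\ge-C\sigma^2$. Linearity of $\psi_z$ now gives

$$\psi_z(d^*,\lambda)=\psi_z(d,\lambda)+\psi_z(d^*,\lambda^*)-\psi_z(d,\lambda^*)\le C\sigma^2.$$

By (18) and (5), $\lambda^Ty^*\le\psi_z(d^*,\lambda)-f(z,\lambda)^Td^*\le C\sigma^2$. Hence $\lambda\in\Lambda(C\sigma)$, and (17) follows from (i). ∎

The averaging in the fast step ensures that $b/P\le\hat\lambda\le b\le e$. Because of this, the single matrix $H$ controls the curvature for every relevant multiplier.

**Lemma 4** *Suppose that $(z,\delta)$ is valid, $\rho\le\bar\rho$, and $\delta\le\rho^{14}$. Let $b$, $H$, and $z'$ be as in **fast**. Let $\|s\|_\infty\le6\delta$ and $0\le\lambda\le b$, and set $\omega=(s^THs)^{1/2}$. Then*

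$$\|f(z'+s,\lambda)-f(z',\lambda)-Hs\|\le C(\omega+\delta^2), \tag{19}$$

*and the remainder $R=g(z'+s)+y_{z'}(s)$ satisfies*

$$R\ge0,\qquad b^TR\le C(\omega^2+\delta^3). \tag{20}$$

*Proof.* The matrix $Q(\lambda)=\sum_i\lambda_iD^2g_i(z)$ is symmetric and positive semidefinite, with norm at most $K$. Since $\lambda\le P\hat\lambda$ and $s^TD\Phi(z)s\ge0$, we have $s^TQ(\lambda)s\le P\omega^2$. Therefore $\|Q(\lambda)s\|^2\le KP\omega^2$. The same bounds hold with $\hat\lambda$ or $b$ in place of $\lambda$.

By Taylor's theorem, the vector in (19) differs from $Q(\lambda)s-Q(\hat\lambda)s$ by at most $C\delta^2$. Similarly, $b^TR$ differs from $\frac12s^TQ(b)s$ by at most $C\delta^3$. Convexity gives $R\ge0$. ∎

Feasibility of the corrector certifies progress, whether or not the partition (7) was a good guess.

**Lemma 5** *Suppose that $(z,\delta)$ is valid, $\rho\le\bar\rho$, and $\delta\le\rho^{14}$. If **fast** returns a point $x$, then $\|x-z\|\le9\sqrt N\delta$ and $\operatorname{dist}(x,\mathcal Z)\le\rho\delta$.*

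*Proof.* The first bound follows from $\|d+s\|_\infty\le9\delta$. Let $(s,\lambda)$ be the solution of (10) that was found, and write $y=y_{z'}(s)$. The last constraint in (10) gives $\omega^2\le C\rho^4\delta^2$. By (5),

$$\lambda^Ty=\psi_{z'}(s,\lambda)-\big(f(z',\lambda)+Hs\big)^Ts+\omega^2\le C\rho^4\delta^2.$$

Lemma 4 gives $\|f(x,\lambda)\|\le C\rho^2\delta$ and $g(x)=R-y$, with $R\ge0$ and $b^TR\le C\rho^4\delta^2$.

Let $z^*$ be the point of $\mathcal Z$ nearest to $z$, and use it in (16). Take $(p,\lambda^p)$ from Lemma 1(iii), with this $x$ and $\tau=1$. Since $\|x-z^*\|\le C\delta$, the bounds (14) show that $p\in\mathcal D$ and $\lambda^p\in\Lambda(C\delta)$. Lemma 3 then gives $\lambda^p\le Cb$.

We apply (13) to $(x,\lambda)$ and $(p,\lambda^p)$, using $f(p,\lambda^p)=x-p$:

$$\begin{aligned}\|x-p\|^2&\le f(x,\lambda)^T(x-p)+(R-y)^T(\lambda^p-\lambda)\\&\le C\rho^2\delta\,\|x-p\|+R^T\lambda^p+y^T\lambda\\&\le C\rho^2\delta\,\|x-p\|+C\rho^4\delta^2.\end{aligned}$$

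Hence $\|x-p\|\le C\rho^2\delta$. Assumption 3, applied at $p$, gives $\operatorname{dist}(x,\mathcal Z)\le(1+K)\|x-p\|\le\rho\delta$. ∎

**Theorem 1** *Under the standing assumptions, every pair $(z^k,\delta_k)$ is valid, and $z^k$ converges to a point $z^*\in\mathcal Z$. Moreover, $\|z^k-z^*\|\le10\sqrt N\delta_k$ for all $k$, and $\|z^k-z^*\|\le3\delta_k$ whenever iteration $k$ takes a safe step.*

*Proof.* We use induction, with Lemmas 2 and 5. As long as the pairs are valid, step $k$ has length at most $9\sqrt N\delta_k$, and $\delta_{k+1}\le\bar\rho\delta_k$. The steps from iteration $k$ onward thus have total length at most $10\sqrt N\delta_k$. If step $k$ is safe, their total length is at most $2\delta_k+10\sqrt N\bar\rho\delta_k\le3\delta_k$.

Step 0 is safe, so the iterates have norm at most 3, and validity is preserved. The same estimates show that $\{z^k\}$ is a Cauchy sequence and give the stated bounds. The limit lies in the closed set $\mathcal Z$. ∎

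### 3.2 Superlinear Convergence with a Polynomial Bound

Our main result is the following.

**Theorem 2** *Suppose that Assumptions 1, 2, and 3 hold with the constant $K$ given to the algorithm. Then the following hold.*

(i) *There is an absolute constant $c$ such that, for every $\epsilon\in(0,\frac14]$,*
$$\operatorname{dist}(z^k,\mathcal Z)\le\delta_k\le\epsilon\qquad\text{for all }k\ge c\,P^2\log\log(1/\epsilon).$$

(ii) *Each iteration solves $O(P+N^2\log K)$ linear programs with $O(N+P)$ variables and constraints. It evaluates $\Phi$, $g$, and $Dg$ at $O(N^2\log K)$ points, evaluates $D\Phi$ and the $D^2g_i$ at no more than one point, and performs $\mathrm{poly}(N,P,\log K)$ other operations.*

(iii) *Only finitely many safe steps are taken, and $\delta_{k+1}\le\delta_k^{29/28}$ for all large $k$. Hence $z^k\to z^*$ with R-order at least $29/28$.*

**Corollary 1** *Suppose in addition that each of these linear programs can be solved in at most $W\ge1$ operations. Then a point within $\epsilon$ of a solution of (1) is found with*

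$$W\cdot\mathrm{poly}(N,P,\log K)\cdot\log\log(1/\epsilon)$$

*operations and evaluations.*

With $n=N+P$, the randomized algorithm of [12] gives $W=\exp(O(\sqrt{n\log n}))$ in expectation. A strongly polynomial algorithm, such as the one announced in [19], gives $W=n^{O(1)}$. If $K$ is rational and evaluations at rational points are rational, as for polynomials with rational coefficients, then all the linear programs have rational data.

## 4 Conditions That Imply the Assumptions

Assumption 2 is a normalization once bounds on a KKT point are known. If $\|z^\circ\|\le r$ and $\lambda_i^\circ<\kappa_i$, we replace $\Phi(z)$ by $\Phi(rz)$ and $g_i(z)$ by $\kappa_ig_i(rz)/r$. The numbers $r$ and $\kappa_i$ then enter Assumption 1 polynomially, and $\kappa_i$ does not enter it at all if $g_i$ is affine. A Slater point $\bar z$ supplies multiplier bounds through the inequality

$$-g(\bar z)^T\lambda^\circ\le\Phi(z^\circ)^T(\bar z-z^\circ).$$

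The theorem itself does not require a Slater point.

Assumption 3 concerns only the distance in $z$ and says nothing about the distance to the multiplier set.

**Lemma 6** *Let Assumptions 1 and 2 hold. Then Assumption 3 holds in each of the following cases.*

(a) *$\Phi$ is strongly monotone on $\mathcal D$ with modulus $1/K$.*

(b) *$\Phi=\nabla\phi$, and $\phi+h-\min(\phi+h)\ge\operatorname{dist}(\cdot,\mathcal Z)^2/K$ on $\mathcal D$.*

*It also holds, for sufficiently large $K$, in the following case.*

(c) *With $\mathcal I=\{i\mid\lambda_i^\circ>0\}$, we have $d^TD_zf(z^\circ,\lambda^\circ)d>0$ for all $d\ne0$ such that $Dg_{\mathcal I}(z^\circ)d=0$.*

*Proof.* Let $v\in T(z)$. In case (a), $v^T(z-z^\circ)\ge\|z-z^\circ\|^2/K$. In case (b), the same inequality holds with $z^\circ$ replaced by the projection of $z$ onto $\mathcal Z$, because $v$ is a subgradient of $\phi+h$. The Cauchy-Schwarz inequality completes both cases.

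In case (c), put $d=z-z^\circ$. Convexity of $h$ gives $v^Td\ge\Phi(z)^Td+h(z)$. By (2), the right side equals

$$(\Phi(z)-\Phi(z^\circ))^Td+(\lambda^\circ)^T\big(g(z)-g(z^\circ)-Dg(z^\circ)d\big)+\big(h(z)-(\lambda^\circ)^Tg(z)\big).$$

All three terms are nonnegative. The first two sum to at least $\frac12d^TD_zf(z^\circ,\lambda^\circ)d-O(\|d\|^3)$, and the third is at least a positive multiple of $\|g_{\mathcal I}(z)\|$.

Choose $\theta>0$ so small that the quadratic form is positive for all $d\neq0$ in the cone $\|Dg_{\mathcal I}(z^\circ)d\|\le\theta\|d\|$. For small $d$ in this cone, the first two terms exceed a positive multiple of $\|d\|^2$. For small $d$ outside it, the third term does. Thus the error bound holds near $z^\circ$, and the convex set $\mathcal Z$ equals $\{z^\circ\}$. On the rest of $\mathcal D$, $\|v\|$ is bounded away from zero by compactness. ∎

After scaling, case (c) covers the setting of [13], with the second-order condition read in the positive definite form used in their proofs. The constant rank condition is not needed.

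## 5 Proof of the Main Result

We call iteration $k\ge14$ a *failure* if it takes a safe step. The main task is to show that each level has only $O(P^2)$ failures. Subsection 5.1 gives a condition under which the fast step cannot fail. Subsection 5.2 explains what the partition (7) reveals and how to construct a suitable multiplier. Subsection 5.3 counts the failures.

From now on, $z^*$ is the limit in Theorem 1, and $\lambda^*$, $y^*$, $\Lambda$, $m_i$, and $n_i$ refer to this point. At a failure, $\|z-z^*\|\le3\delta$. Lemma 3(ii) therefore applies there, with both $\sigma=\delta$ and $\sigma=\rho^{-14}\delta$.

### 5.1 A Condition for Success

**Lemma 7** *Consider a call of **fast** made by the algorithm, with $\|z-z^*\|\le3\delta$. Suppose that some $\tilde\lambda\in\mathbb R^P$ satisfies*

$$\|\tilde\lambda-\hat\lambda\|_\infty\le\rho^{11},\qquad\|f(z^*,\tilde\lambda)\|\le\rho^{11}\delta,\qquad|\tilde\lambda_i|\le u_i\quad\text{for all } i, \tag{21}$$

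*and that*

$$y_i^*\le\rho^{13}n_i(\delta)\qquad\text{for all }i\in\mathcal B. \tag{22}$$

*Then the call returns a point.*

*Proof.* Put $d^*=z^*-z$. We first show that $(d^*,\tilde\lambda)$ satisfies (9). Since $\|\tilde\lambda\|_\infty\le2$ and $\delta\le\rho^{14}$, Taylor's theorem gives

$$\|f(z,\tilde\lambda)+Hd^*\|\le\|f(z^*,\tilde\lambda)\|+K\|\tilde\lambda-\hat\lambda\|_\infty\|d^*\|+C\delta^2\le C\rho^{11}\delta\le\rho^{10}\delta.$$

By (17), $b_in_i(\delta)\le C\delta^2$. We use $y_i^*\le n_i(\delta)$ for $i\in\mathcal N$ and (22) for $i\in\mathcal B$. In both cases, (8) gives $u_iy_i^*\le C\rho^{11}\delta^2\le\rho^{10}\delta^2$. Together with (18), this verifies the slack constraints in (9). The remaining constraints are immediate.

Now let $(d,\lambda)$ be whichever solution of (9) is chosen, and set $s=d^*-d=z^*-z'$ and $\nu=\tilde\lambda-\lambda$. Subtracting the constraints for the two solutions, we obtain

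$$\begin{gathered}\|s\|_\infty\le6\delta,\qquad\|Hs+Dg(z)^T\nu\|_\infty\le2\rho^{10}\delta,\\|\nu_i|\le2\min(u_i,\rho^{10}),\qquad|Dg_i(z)s|\le2\rho^{10}\delta^2/u_i+10K\delta^2.\end{gathered}$$

It follows that

$$\omega^2=s^THs\le C\rho^{10}\delta^2+\sum_i|\nu_i|\,|Dg_i(z)s|\le C\rho^{10}\delta^2. \tag{23}$$

Finally, we check that $(s,\lambda^*)$ satisfies (10). Lemma 3 gives $0\le\lambda^*\le b$. In the notation of Lemma 4, $y_{z'}(s)=y^*+R\ge0$. Since $H+H^T$ is positive semidefinite, and since $f(z^*,\lambda^*)=0$, the bounds (19) and (23) give

$$\|(H+H^T)s\|\le C\rho^5\delta,\qquad\|f(z',\lambda^*)+Hs\|\le C\rho^5\delta.$$

By (5), (20), and complementarity,

$$\psi_{z'}(s,\lambda^*)=(\lambda^*)^TR+\big(f(z',\lambda^*)+Hs\big)^Ts-\omega^2\le C\rho^5\delta^2.$$

Because $C\rho^5\le\rho^4$, the corrector is feasible. ∎

The vector $\tilde\lambda$ need not be nonnegative, and it need not be near any exact multiplier. This freedom is what lets us avoid a rank condition.

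### 5.2 Indicators and Volumes

**Lemma 8** *At every failure,*

$$m_i(\delta)\le\rho^{13}m_i(\rho^{-14}\delta)\quad(i\in\mathcal N),\qquad n_i(\delta)\le\rho^{13}n_i(\rho^{-14}\delta)\quad(i\in\mathcal B).$$

*Proof.* For $i\in\mathcal N$, (7) and (17) give $m_i(\delta)\le C\rho^{14}m_i(\rho^{-14}\delta)$. For $i\in\mathcal B$, they give $Cm_i(\delta)\ge\rho^{14}m_i(\rho^{-14}\delta)$, which is equivalent to $n_i(\delta)\le C\rho^{14}n_i(\rho^{-14}\delta)$. Now use $C\rho\le1$. ∎

For a fixed $\rho\le\bar\rho$, define the symmetric convex bodies

$$S(\sigma)=\operatorname{conv}\{\pm(\lambda,1)\mid\lambda\in\Lambda(\sigma)\}+\rho^{13}[-1,1]^{P+1}.$$

They increase with $\sigma$, and all of them lie between $\rho^{13}[-1,1]^{P+1}$ and $[-2,2]^{P+1}$. Hence

$$\operatorname{vol}S(\sigma)\le\rho^{-14(P+1)}\operatorname{vol}S(\sigma')\qquad\text{for all }\sigma,\sigma'>0. \tag{24}$$

**Lemma 9** *Suppose that $0<\sigma'\le\sigma$ and $\operatorname{vol}S(\sigma)\le\rho^{-1}\operatorname{vol}S(\sigma')$. Then for each $\hat\lambda\in\Lambda(\sigma)$ there is a $\tilde\lambda$ such that*

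$$\|\tilde\lambda-\hat\lambda\|_\infty\le\rho^{11},\qquad\|f(z^*,\tilde\lambda)\|\le\rho^{-2}\sigma',\qquad|\tilde\lambda_i|\le\rho^{-2}m_i(\sigma')\quad\text{for all }i.$$

*Proof.* Write $S=S(\sigma)$, $S'=S(\sigma')$, and $x=(\hat\lambda,1)\in S$. Let $\gamma$ be the least number with $x\in\gamma S'$, and let $A$ be the $P$-dimensional volume of the projection of $S'$ onto $x^\perp$.

By symmetry and convexity, the longest chord of $S'$ parallel to $x$ passes through the origin. Thus $\operatorname{vol}S'\le2\|x\|A/\gamma$. The length of the chords of $S$ parallel to $x$ is a nonnegative concave function on the same projection, and it is at least $2\|x\|$ at the origin. Comparison with a cone gives $\operatorname{vol}S\ge2\|x\|A/(P+1)$. We conclude that $\gamma\le(P+1)/\rho$, and hence $2\gamma\le\rho^{-2}$.

Since $x\in\gamma S'$, we can write

$$(\hat\lambda,1)=\sum_t\alpha_t(\lambda^t,1)+(\xi,\xi_0),$$

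where $\lambda^t\in\Lambda(\sigma')$, $\sum_t|\alpha_t|\le\gamma$, and $\|(\xi,\xi_0)\|_\infty\le\gamma\rho^{13}$. Set

$$\tilde\lambda=\sum_t\alpha_t\lambda^t+\xi_0\lambda^*.$$

Then $\|\tilde\lambda-\hat\lambda\|_\infty\le2\gamma\rho^{13}\le\rho^{11}$. Moreover, $\tilde\lambda$ is an affine combination of points of $\Lambda(\sigma')$, and the absolute values of its coefficients sum to at most $2\gamma$. The other two bounds follow because $f(z^*,\cdot)$ is affine. ∎

### 5.3 Counting the Failures

**Lemma 10** *At most $28(14P+15)(2P+1)$ failures occur at any one level.*

*Proof.* Fix a level $j$, and let $\rho=\bar\rho^{\,2^j}$. Between consecutive failures at this level, $\delta$ is multiplied by a factor of at most $\rho^{1/2}$. For $j=0$, the safe step ensures this. For $j>0$, the algorithm can return to level $j$ only through a fast step at level $j-1$.

Take any finite initial segment of the failures at level $j$, and keep every 28th one, starting with the first. Let $\sigma_0>\sigma_1>\cdots$ be the values of $\delta$ at the failures that are kept, so that

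$$\sigma_{l+1}\le\rho^{14}\sigma_l. \tag{25}$$

Let $(\mathcal B_l,\mathcal N_l)$ be the corresponding partitions. By (24), we can split the indices $l$ into at most $14(P+1)+1$ groups of consecutive indices, in such a way that the volumes of $S(\sigma_l)$ within a group differ by a factor of at most $1/\rho$. It suffices to show that each group has at most $2P+1$ members.

Consider a group with first index $l_0$ and last index $l_1$. Mark $l_0$. For each constraint $i$, also mark the last index $l$ of the group with $i\in\mathcal B_l$ and the last with $i\in\mathcal N_l$, when these exist. At most $2P+1$ indices are marked, and $l_1$ is among them.

Suppose that an index $l$ of the group is unmarked, so that $l_0<l<l_1$. Consider the call of **fast** at that failure, where $\delta=\sigma_l$. We verify the hypotheses of Lemma 7.

If $i\in\mathcal B_l$, then $i\in\mathcal B_{l'}$ for some $l'$ with $l<l'\le l_1$. Lemma 3(i), Lemma 8, and (25) give

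$$y_i^*\le n_i(\sigma_{l'})\le\rho^{13}n_i(\rho^{-14}\sigma_{l'})\le\rho^{13}n_i(\delta).$$

This proves (22). Similarly, if $i\in\mathcal N_l$, then $i\in\mathcal N_{l'}$ for some such $l'$, and

$$m_i(\sigma_{l_1})\le m_i(\sigma_{l'})\le\rho^{13}m_i(\delta)\le\rho^{13}b_i. \tag{26}$$

By Lemma 3(ii) and (25), $\hat\lambda\in\Lambda(C\delta)\subset\Lambda(\sigma_{l_0})$. Apply Lemma 9 with $\sigma=\sigma_{l_0}$ and $\sigma'=\sigma_{l_1}\le\rho^{14}\delta$. The resulting $\tilde\lambda$ satisfies the first two conditions in (21). For $i\in\mathcal B_l$, we have $|\tilde\lambda_i|\le\rho^{-2}m_i(\delta)\le u_i$. For $i\in\mathcal N_l$, (26) gives $|\tilde\lambda_i|\le\rho^{11}b_i=u_i$.

Lemma 7 now says that the call returns a point, although this iteration is a failure. Hence every index of the group is marked. ∎

### 5.4 Proof of Theorem 2

*Part (i).* Put $\ell=\log\log(1/\epsilon)\ge1$, and consider the iterations $k\ge14$ with $\delta_k>\epsilon$. For these, $\epsilon<\delta_k\le\rho^{14}\le2^{-2^{j_k}}$, so $j_k<\ell$. They are of three kinds.

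- *Failures.* By Lemma 10, there are $O(P^2\ell)$ of these.
- *Fast steps that keep the level.* Such a step has $\delta_k\le\rho^{14}$ and $\delta_{k+1}=\rho\delta_k>\rho^{28}$. There are at most 14 at each level.
- *Fast steps that raise the level.* The level starts at 0, does not exceed $\ell+1$, and is lowered only by failures, one unit at a time. These steps outnumber the failures by at most $\ell+1$.

The total is $O(P^2\ell)$, with an absolute constant. The distance bound comes from Theorem 1.

*Part (ii).* The fast step solves at most $2P+2$ linear programs and evaluates the data only at $z$ and $z'$. Lemma 2 bounds the cost of the safe step. The values of $\rho$ can be stored, with one squaring for each new level.

*Part (iii).* In this part, constants may depend on the problem. Suppose that there are infinitely many failures.

Let $\chi$ be one of the functions $m_i$ or $n_i$, and suppose that $\chi(0+)>0$. Then the inequality $\chi(\delta)\le\rho^{13}\chi(\rho^{-14}\delta)$ holds at only finitely many failures. Indeed, it forces $\rho^{13}\ge\chi(0+)/\chi(1)$. Along an infinite sequence of such failures we would have $\rho^{-14}\delta\to0$, and hence $\chi(0+)\le\bar\rho^{13}\chi(0+)$, which is impossible.

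By Lemma 8, at every sufficiently late failure we therefore have $m_i(0+)=0$ for $i\in\mathcal N$ and $n_i(0+)=0$ for $i\in\mathcal B$. Thus $y_i^*=0$ for $i\in\mathcal B$, which gives (22). Also, every point of the polytope $\Lambda(0)$ vanishes on $\mathcal N$.

Since $\hat\lambda\in\Lambda(C\delta)$, Hoffman's error bound for linear inequalities [9] provides $\tilde\lambda\in\Lambda(0)$ with $\|\tilde\lambda-\hat\lambda\|=O(\delta)$. As $\rho^{11}\ge\delta^{11/14}$, this vector satisfies (21) once $\delta$ is small. Lemma 7 gives a contradiction, so the number of failures is finite.

After the last failure, write $\delta_k=\rho^{t_k}$, with the value of $\rho$ used at iteration $k$. Then $t_{k+1}=t_k+1$ if $t_k+1<28$, and $t_{k+1}=(t_k+1)/2$ otherwise. Hence $t_k<28$ for all large $k$, and $\delta_{k+1}=\rho\delta_k\le\delta_k^{29/28}$. The R-order of the iterates follows from Theorem 1. ∎

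## 6 Limits on Improvement

We close with three short arguments that show what cannot be improved. The first and third are classical in kind; compare [15] and [17].

**Lemma 11** *There is a problem satisfying the standing assumptions on which any deterministic method, started from finitely many rational constants independent of $\epsilon$, needs $\Omega(\log\log(1/\epsilon))$ operations and evaluations to reach accuracy $\epsilon$.*

*Proof.* Take $\Phi(z)=z^3+z-1$ and $g(z)=z-2$. Each operation or evaluation multiplies the largest bit length by at most a constant. Since $\Phi$ has no rational zero, $|\Phi(p/q)|\ge|q|^{-3}$ for all integers $p$ and $q\ne0$. A rational number within $\epsilon$ of the solution therefore has $\Omega(\log(1/\epsilon))$ bits. ∎

The next lemma explains why our subproblems are linear programs rather than linear equations. Any method with a polynomial bound of our type must solve linear inequalities with almost no dependence on the size of their coefficients.

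**Lemma 12** *Suppose that some method reaches accuracy $\epsilon$ in $\mathrm{poly}(N,P,\log K)\log\log(1/\epsilon)$ operations and evaluations under the standing assumptions. Then solvability of $Ax<0$, for a $P\times n$ integer matrix with entries of at most $L\ge2$ bits, can be decided in $\mathrm{poly}(n,P)\log L$ operations.*

*Proof.* Take $z=(x,t)$, $\Phi(z)=(x,t+\frac12)$, and $g(z)=Ax-te$. The solution $z^*$ is the projection of $(0,-\frac12)$ onto the cone $\mathcal C$. Thus $\|z^*\|\le\frac12$ and $t^*\le0$, and the multipliers sum to $t^*+\frac12\le\frac12$. The standing assumptions hold with $K=\max(n+1,P,10)$.

If $Ax<0$ has no solution, then $z^*=0$. Otherwise, by Cramer's rule, $Ax\le-e$ has a solution $\bar x$ of norm at most $2^{O(n(L+\log n))}$. Since $(\bar x,-1)\in\mathcal C$, we then have $\|z^*\|\ge1/(2\|(\bar x,-1)\|)$. An accuracy with $\log\log(1/\epsilon)=O(\log n+\log L)$ distinguishes the two cases. ∎

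**Lemma 13** *For every deterministic method that accesses $\Phi$ through its values and first derivatives, there is a problem with $N=P=1$ that has the following properties. Assumptions 1 and 2 hold with an absolute constant $K$. The solution $z^*$ is unique, and $|z-z^*|\le11|\Phi(z)|^{1/2}$ on $\mathcal D$. The evaluation points $x_0,x_1,\dots$ satisfy $|x_k-z^*|\ge5^{-k-1}$.*

*Proof.* Take $g(z)=z-2$. We construct nested intervals $I_k$ of length $2\cdot5^{-k}$, starting from $I_0=[-1,1]$. Set $\Phi=-1$ to the left of $I_0$ and $\Phi=1$ to its right.

Given $x_k$, let $I_{k+1}$ be the second or fourth fifth of $I_k$, whichever is farther from $x_k$. Its distance from $x_k$ is at least $5^{-k-1}$. At the left and right endpoints of every $I_k$, prescribe the values $-25^{-k}$ and $25^{-k}$, with zero derivatives. Define $\Phi$ on the two pieces of $I_k\setminus I_{k+1}$ by cubic Hermite interpolation. This fixes $\Phi$ near $x_k$, so the evaluation can be answered consistently with all later choices.

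Each cubic piece is increasing, with second derivative bounded by 38 in absolute value. Setting $\Phi(z^*)=0$ at the common point $z^*$ of the intervals gives a monotone $C^1$ function with Lipschitz derivative. On $I_k\setminus I_{k+1}$ we have $|z-z^*|\le2\cdot5^{-k}$ and $|\Phi(z)|\ge25^{-k-1}$. On $\mathcal D\setminus I_0$ we have $|z-z^*|\le11$ and $|\Phi(z)|=1$. The stated error bound follows. ∎

Thus Theorem 2 would be false if $\|v\|$ were replaced by $\|v\|^{1/2}$ in Assumption 3. For exponents strictly between $\frac12$ and 1, local superlinear convergence is possible [10], but our argument does not establish a bound of the form (3).
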